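# Expanders among ReLU Transition Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReLU Transition Graph (RTG) has a node for each activation region of a network and an edge for each shared facet. We determine in which input dimensions, and with how many neurons, this graph can be an expander. For every $d\ge 3$ and $\varepsilon>0$, we construct networks of constant width whose RTGs are bounded-degree expanders with $|V|$ nodes and at most $|V|^{\varepsilon}$ neurons. The property holds on an open set of parameters. No such family exists for $d\le 2$. For generic networks in fixed dimension, none exists with $|V|^{o(1)}$ neurons or with depth $o(\log\log|V|)$. In particular, at fixed depth and input dimension, the spectral gap of a randomly initialized network tends to zero as the width grows. The construction also gives simple 4-polytopes whose graphs are expanders. This raises the separator lower bound of Loiskekoski and Ziegler from $\Omega(v/\log v)$ to the optimal $\Omega(v)$, where $v$ is the number of vertices.

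## 1 Introduction

A ReLU network divides its input space into convex regions on which it is affine. The number of these regions has been studied for more than a decade [4, 5, 6]. Dhayalkar [1] proposed to study how they are joined, through the **ReLU Transition Graph** (RTG). A sequel [2] argued that the RTG of a wide random network is an expander and proposed its spectral gap as a measure of complexity.

Expansion is the strongest kind of connectivity that a sparse graph can have. It gives logarithmic diameter and rapid mixing, and it rules out small separators. Yet it was not known whether large RTGs in a fixed dimension can be bounded-degree expanders at all. There is a reason for this difficulty. The regions of a network lift to facets of a convex polytope, and the corresponding question for simple polytopes goes back to a 1991 conjecture of Kalai [9].

We make three contributions. First, we show that **expander RTGs exist** in every input dimension $d\ge3$, at constant width, and that they survive perturbation of the weights (Theorem 1). So there is no sublinear separator theorem for ReLU networks beyond the plane.

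Second, we deduce that **graphs of simple polytopes can be expanders** in every dimension at least four (Theorem 2).

Third, we prove **what expansion costs**. A generic network with an expander RTG has only polynomially many regions (Theorem 3), and our construction attains arbitrarily large polynomial exponents. Its depth must also grow, whatever its width (Theorem 4). At fixed depth and input dimension, this refutes the expander claim of [2] for random initialization.

## 2 Related Work

**Graphs of Activation Regions:** We use the RTG as defined in [1]. Gaines and Bi [3] proved that for almost all parameters its average degree is at most $2d$. They also bounded its diameter between $\Omega(\log|V|/\log N)$ and $O(n^L)$, for $N$ neurons, width $n$ and depth $L$. At fixed $d$ and $L$, Theorem 4 replaces this lower bound by a power of $|V|$.

**Expansion with One Hidden Layer:** Here the RTG is the chamber graph of a hyperplane arrangement. Wu and Santhanam [7] and Marc [8] studied its isoperimetry and the mixing of its random walk. Their conductance bounds decay with the number of hyperplanes. Theorem 4 shows that some decay is forced at every bounded depth.

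**Separators of Simple Polytopes:** Kalai [9] conjectured that the graph of a simple $r$-polytope with $v$ vertices has a separator of size $O(v^{1-1/(r-1)})$. Loiskekoski and Ziegler disproved this with simple 4-polytopes whose separators have size $\Omega(v/\log^{3/2}v)$ [10], and then $\Omega(v/\log v)$ [11]. To our knowledge, linear size has remained open. Lackenby and Souto have announced triangulated 3-spheres with expanding dual graphs. That statement does not involve convexity, and we do not use it.

**Monotone Expanders:** Our one deep external ingredient is the expansion theorem of Bourgain and Yehudayoff for Möbius maps of an interval [12]. The idea of using monotone expanders to fit expanders into restricted geometric layouts is earlier, for example in Dujmović, Sidiropoulos and Wood [13].

**Standard Tools:** We store intermediate values in always-active neurons, as in the narrow networks of Hanin and Sellke [14]. Theorem 3 adapts the argument that expanders embed poorly in $\ell_1$ [15]. Genericity is discussed at length in [19].

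## 3 Preliminaries and Definitions

Networks are fully connected and feedforward, with biases, no skip connections, and activation $\sigma(z)=\max(z,0)$. We write $d$ for the input dimension, $L$ for the number of hidden layers and $N$ for the number of hidden neurons. The width is the size of the largest hidden layer.

### 3.1 Definition 1: Regions and the RTG

The *pattern* of an input $x$ is the vector $(\mathbf 1[z_i(x)>0])_{i\le N}$, where $z_i$ is the pre-activation of neuron $i$. The inputs with a given pattern form a convex set, called a *region* if it has nonempty interior. The RTG $G=(V,E)$ has the regions as nodes. Two regions are adjacent when their closures meet in a set of dimension $d-1$.

### 3.2 Definition 2: Generic Network

A network is *generic* if the patterns of adjacent regions always differ in exactly one neuron. Almost all parameters have this property (Appendix A.7).

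### 3.3 Definition 3: Expansion

Let $\partial S$ be the set of edges leaving $S\subset V$, and let $\operatorname{vol}S$ be the sum of the degrees in $S$. The *edge expansion* and the *conductance* are

$$
h(G)=\min_{\emptyset\ne S\ne V}\frac{|\partial S|}{\min(|S|,|V\setminus S|)},\qquad
\phi(G)=\min_{\emptyset\ne S\ne V}\frac{|\partial S|}{\min(\operatorname{vol}S,\operatorname{vol}(V\setminus S))}.
$$

The *spectral gap* $\lambda(G)$ is the second eigenvalue of the normalized Laplacian. Cheeger's inequality states that $\phi^2/2\le\lambda\le2\phi$ [18].

An *expander family* is a sequence of graphs with $|V|\to\infty$, bounded maximum degree, and $h$ bounded away from zero.

### 3.4 Definition 4: Dissection and Contact Graph

A *dissection* of a box $Q\subset\mathbb R^3$ is a finite family of convex 3-polytopes, called *pieces*, with disjoint interiors and union $Q$. Its *contact graph* joins two pieces whenever they intersect. We write $Y^\eta$ for the open $\eta$-neighborhood of a set $Y$.

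## 4 Theoretical Framework

We state the main theorem, then the four lemmas behind it, and then its consequence for polytopes and the obstructions to expansion.

### 4.1 Theorem 1: Expander RTGs Exist

*For every $\varepsilon>0$ there are constants $n,\Delta$ and $c>0$ with the following property. For every $d\ge3$ and every sufficiently large $k$, there is an architecture with input dimension $d$ and width at most $n$, and a nonempty open set of its parameters, on which*

$$
c\,2^k\le |V|\le 2^k/c,\qquad N\le|V|^{\varepsilon},\qquad \max_v\deg v\le\Delta,\qquad h(G)\ge c .
$$

The proof is in Appendix A.5.

These RTGs have constant spectral gap and diameter $\Theta(\log|V|)$, and every balanced separator contains a constant fraction of the nodes. Since the parameter set is open, it contains generic networks.

### 4.2 Lemma 1: Expanding Homeomorphisms of an Interval

*There are finitely many increasing, bi-Lipschitz, piecewise Möbius homeomorphisms $\psi_1,\dots,\psi_{m-1}$ of $[0,1]$, and a constant $C$, such that every measurable $A\subset[0,1]$ satisfies*

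$$
\min(|A|,1-|A|)\le C\sum_i\bigl|\{a:\mathbf 1_A(a)\ne\mathbf 1_A(\psi_i(a))\}\bigr| .
$$

Appendix A.1 derives this from [12]. Monotonicity is what makes the lemma useful here: the segments from $(0,a)$ to $(1,\psi_i(a))$ never cross, so they bound convex strips.

### 4.3 Lemma 2: An Expanding Dissection of a Box

*For every $k\ge1$ there is a dissection of a box $Q\subset\mathbb R^3$ into $\Theta(2^k)$ pieces, only six of which meet $\partial Q$. The contact graphs form an expander family.*

The proof is in Appendix A.2.

Each map $\psi_i$ is realized by a wall cut into $2^k$ slanted slices. The space around these walls is filled with nested shells, each sliced half as finely as the previous one. This keeps the degrees bounded and costs only a constant factor in the number of pieces.

### 4.4 Lemma 3: Realization by Localized Neurons

*Fix an integer $q\ge1$. For the dissection constructed in Lemma 2 and every sufficiently small $\eta>0$, there is a network on $\mathbb R^3$ of width $O(q)$ with $O_q(k^2\,2^{k/q})$ neurons. Its first layer has six neurons. Every later neuron is a* carrier *or a* worker*, and each worker is assigned a set $Y$ that is a union of pieces. For all parameters near those of this network:*

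1. *Each carrier has positive pre-activation everywhere. Each worker has negative pre-activation outside its set $Y^\eta$.*
2. *Each piece lies in the sets of $O(q)$ workers.*
3. *Each piece has a* marker*: a worker that is active on the whole piece, and whose set is a union of pairwise disjoint pieces.*

The proof is in Appendix A.3.

A first-layer neuron cuts all of space. A deeper neuron can be penalized by earlier ones, so that it acts only near a prescribed set. The Möbius form of the maps then lets one neuron make many distant cuts at once.

### 4.5 Lemma 4: Transfer of Expansion

*Let $H$ be a graph of maximum degree at most $\Delta$ with $h(H)>0$, and let $G$ be another graph. Suppose that each node $v$ of $H$ is given a nonempty connected set $\mathcal N(v)$ of at most $b$ nodes of $G$. Suppose that every node of $G$ lies in at least one and at most $b$ of these sets, and that $\mathcal N(v)\cup\mathcal N(w)$ is connected for every edge $vw$ of $H$. Then*

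$$
h(G)\ge \frac{1}{b^2\,(1+\Delta/h(H))}.
$$

The proof is in Appendix A.4.

### 4.6 Theorem 2: Simple Polytopes with Expander Graphs

*For every $r\ge4$ there is a sequence of simple convex $r$-polytopes whose graphs form an expander family.*

The proof is in Appendix A.6. The dimension is optimal, because graphs of 3-polytopes are planar.

### 4.7 Theorem 3: Expansion Limits the Number of Regions

*A generic network with $N$ neurons, at least two regions and RTG of average degree $d_{\rm avg}$ satisfies*

$$
|V|\le 2\,(N+1)^{\,d_{\rm avg}/h(G)} .
$$

The proof is in Appendix A.7.

By [3], $d_{\rm avg}\le2d$ for almost all parameters. In fixed dimension, the exponential region counts that depth can produce [4] are therefore incompatible with expansion.

### 4.8 Theorem 4: Expansion Requires Depth

*A generic network of any width with at least two regions satisfies*

$$
|V|\le\bigl(3\cdot2^{d+1}\operatorname{diam}G\bigr)^{(d+1)^L},
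\qquad
\lambda(G)\le C_d\,\frac{\log|V|}{|V|^{1/(d+1)^L}},
$$

*where $C_d$ depends only on $d$.*

The proof is in Appendix A.8.

Fix $d$ and $L$, and draw the parameters from any distribution with a density. Almost surely the network is generic and has more regions than first-layer neurons. Hence $\lambda(G)\to0$ as the width grows.

The proofs of Theorems 3 and 4 use only that the graph is connected and that each edge changes one neuron. They therefore also cover the variant of the RTG, used in the experiments of [1, 2], that joins all patterns at Hamming distance one.

### 4.9 Corollary 1: When RTGs Can Be Expanders

*Fix $d$. Generic networks whose RTGs form an expander family exist if and only if $d\ge3$. Every such family has $N\ge|V|^{\Omega(1)}$ and $L=\Omega(\log\log|V|)$. For $d\ge3$ and every $\varepsilon>0$, some such family has $N\le|V|^\varepsilon$.*

For $d\le2$ the RTG is planar, so it has balanced separators of size $O(\sqrt{|V|})$ [16]. The other claims follow from Theorems 1, 3 and 4, since expanders have logarithmic diameter.

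## 5 Conclusion

Three input dimensions and constant width suffice for the regions of a ReLU network to form an expander, and the same construction gives simple 4-polytopes with linear-size separators. In fixed dimension, however, expansion does not come from width or from random weights. It requires growing depth, and it permits only polynomially many regions.

## 6 Limitations

The least depth of an expander RTG is not determined: it lies between $\Omega(\log\log|V|)$ and $|V|^\varepsilon$. Our networks have large weights and unoptimized constants, and we do not claim that training finds them. The obstructions become weak when $d$ grows with the width. We report no experiments and draw no conclusions about generalization.

## A Appendix

Implied constants never depend on $k$.

### A.1 Proof of Lemma 1: Expanding Homeomorphisms of an Interval

We use the continuous monotone expander of Bourgain and Yehudayoff.

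> **Theorem [12].** There are $c_0>0$ and a finite family $\Psi$ of increasing Möbius maps, each from a subinterval of $[0,1]$ into $[0,1]$, such that every measurable $A\subset[0,1]$ with $|A|\le1/2$ satisfies
> $$\Bigl|\bigcup_{\psi\in\Psi}\psi(A\cap\operatorname{dom}\psi)\Bigr|\ge(1+c_0)|A|.$$

These maps are bounded, so they have no pole in the closure of their domains and are bi-Lipschitz. Rescale them to act on $J=[1/3,2/3]$. Extend each to a homeomorphism of $[0,1]$, linearly on the two remaining intervals. Add the homeomorphism that equals $2a$ on $[0,1/3]$ and is linear on $[1/3,1]$, and its conjugate by $a\mapsto1-a$. These are the maps $\psi_i$.

Let $\beta$ be the sum in the lemma. It is unchanged by complementing $A$, so assume $|A\cap J|\le|J|/2$. By the cited theorem, the images of $A\cap J$ cover a subset of $J\setminus A$ of measure at least $c_0|A\cap J|$. The maps are Lipschitz, so $|A\cap J|=O(\beta)$.

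The doubling map gives

$$
|A\cap[0,\tfrac13]|\le\beta+\tfrac12|A\cap[0,\tfrac23]| ,
$$

and hence $|A\cap[0,\tfrac13]|\le2\beta+|A\cap J|$. The interval $[2/3,1]$ is symmetric. Thus $|A|=O(\beta)$. ∎

### A.2 Proof of Lemma 2: An Expanding Dissection of a Box

**Construction.** Put $\psi_0=\psi_m=\mathrm{id}$, and let $\Lambda$ be a common bi-Lipschitz constant for all the maps. Choose $\delta>0$ with $(k+2)\delta<2^{-k}/(2\Lambda)$. In coordinates $(s,y,t)$, let

$$
F_i=[-\delta,1+\delta]\times[i-1,i]\times[-\delta,1+\delta]\quad(1\le i\le m),\qquad F=\bigcup_iF_i .
$$

For a box $B$, let $B[\rho]$ be the box obtained by moving every facet outward by $\rho$. For $0\le j\le k$:

- *Shell $j$ of $F_i$* lies between $F_i[-j\delta]$ and $F_i[-(j+1)\delta]$.
- *Outer shell $j$* lies between $F[j\delta]$ and $F[(j+1)\delta]$.

These $m+1$ nests of shells and the *cores* $F_i[-(k+1)\delta]$ fill the box $Q=F[(k+1)\delta]$.

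Split each shell into six boxes, called *plates*, by cutting along the facet planes of its inner box. First remove the floor and ceiling (in the direction $t$), then the left and right walls (direction $s$), and then the front and back walls (direction $y$).

Assign the map $\psi_{i-1}$ to every front wall of $F_i$, and $\psi_i$ to every back wall of $F_i$. Assign the identity to all other walls, including all outer walls. Cut a wall in shell $j$ with map $\psi$ along the planes

$$
t=(1-s)\,a+s\,\psi(a),\qquad a\in2^{j-k}\mathbb Z\cap(0,1).\tag{1}
$$

On each wall, either $\psi=\mathrm{id}$ or $0\le s\le1$. So the right side of (1) is strictly increasing in $a$. By the choice of $\delta$, each plane crosses the wall strictly between its floor and ceiling. The wall therefore falls into $2^{k-j}$ convex *slices*, indexed by the dyadic intervals of length $2^{j-k}$. Nonconsecutive slices of a wall are disjoint.

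The pieces are the slices, floors, ceilings and cores. There are $\Theta(2^k)$ of them. Only the six uncut plates of outer shell $k$ meet $\partial Q$.

**Bounded degree.** If two plates touch, then they lie in equal or consecutive shells of one nest, or both have $j=0$. A core touches only the uncut shell $k$ of its nest. So each plate touches $O(m)=O(1)$ plates and cores.

A floor or ceiling touches only an extreme slice of any wall. For two touching walls there are two cases.

- If they carry the same map, then touching slices have intersecting closed index intervals.
- Otherwise one is a left or right wall, and the other is a front or back wall with some map $\psi$. They meet only where $s$ is within $(k+2)\delta$ of $0$ or $1$. By (1), if slices with intervals $I'$ and $I$ in these two walls touch, then $I'$ is within $O(2^{-k})$ of $I$ or of $\psi(I)$.

In both cases the interval lengths are at least $2^{-k}$ and differ by a factor of at most two. The maps are bi-Lipschitz, so each slice touches $O(1)$ slices of the other wall.

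**Expansion.** Let $S$ be a set of pieces, and let $e=|\partial S|$. For a wall $W$ with $j=0$, define $\chi_W:[0,1]\to\{0,1\}$ almost everywhere by setting $\chi_W(a)=1$ when the slice with parameter $a$ belongs to $S$. Write $\chi\approx\chi'$ if two functions differ on a set of measure $O(2^{-k}e)$. This relation is preserved by composition with any $\psi_i$.

Suppose that for every $a$ the slice of $W$ at $a$ touches the slice of $W'$ at $\psi(a)$. Then $\chi_W\approx\chi_{W'}\circ\psi$, because each boundary edge accounts for measure at most $2^{-k}$.

Among the walls with $j=0$, the construction gives these contacts:

- The left walls of consecutive boxes $F_i$ are matched by the identity, and so are their right walls.
- A front or back wall of $F_i$ spans exactly $0\le s\le1$. It is matched to the left wall by the identity and to the right wall by its own map.
- Each outer wall is matched by the identity to a wall of $F_1$ or $F_m$.

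Let $\chi$ be the function of the left wall of $F_1$. The front wall of $F_1$ carries the identity, so $\chi_W\approx\chi$ for all walls with $j=0$. The back wall of $F_i$ then gives $\chi\approx\chi\circ\psi_i$ for every $i$.

By Lemma 1, $\chi\approx0$ or $\chi\approx1$. After complementing $S$ if necessary, each wall with $j=0$ has $O(e)$ slices in $S$.

Now fix a nest and one of its four sides. Let $n_j$ count the slices of $S$ in the wall of shell $j$ on that side. Let $e_j$ count the boundary edges between walls $j$ and $j+1$. A slice in wall $j+1$ touches the two slices in wall $j$ indexed by the halves of its interval. Hence

$$
2n_{j+1}\le n_j+e_j .
$$

Summing gives $\sum_{j\ge1}n_j\le n_0+e=O(e)$. So $S$ contains $O(e)$ slices in total.

Every other piece of $S$ touches a slice. It is therefore adjacent to a slice in $S$ or incident to a boundary edge. Degrees are bounded, so $|S|=O(e)$. ∎

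### A.3 Proof of Lemma 3: Realization by Localized Neurons

Take $\eta$ so small that disjoint pieces have disjoint $\eta$-neighborhoods. We describe a program whose registers hold continuous piecewise linear functions on $\mathbb R^3$. It may form affine combinations of registers and apply $\sigma$. Each application of $\sigma$ after the first layer is a worker.

Write $Q=\prod_i[l_i,u_i]$. The first layer computes $\sigma(x_i-l_i)$ and $\sigma(u_i-x_i)$ for $i=1,2,3$. It provides three registers that agree with the coordinates on $Q$. It also provides the $\ell_1$-distance to $Q$,

$$
D_0(x)=\sum_i\bigl(\sigma(x_i-l_i)+\sigma(u_i-x_i)-(u_i-l_i)\bigr).
$$

Every register $g$ satisfies $|g|\le M(1+D_0)$ for some $M$. A *guard* for a closed set $X\subset Q$ is a function $D\ge D_0$ whose zero set is $X$. Thus $D_0$ is a guard for $Q$.

**Localization.** Let $D$ be a guard for $X$, and suppose $X\cap\{g\ge0\}\subset Y\subset Q$. We claim that for all large $K$ there is $\gamma>0$ with

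$$
g(x)-KD(x)\le-\gamma(1+\|x\|)\qquad\text{for }x\notin Y^\eta.\tag{2}
$$

Where $D_0\ge1$, the left side is at most $(2M-K)D_0$, which suffices. Inside the compact set $\{D_0\le1\}\setminus Y^\eta$, the closed sets $\{g-KD\ge0\}$ decrease with $K$ and have empty intersection. They are therefore empty for large $K$. This proves (2).

**Three operations.** Each uses one worker, with $K$ chosen by (2).

- *Cut.* Given a guard $D$ for $X$ and a function $g$, put $z=g-KD$. Then $D+\sigma(z)$ is a guard for $X\cap\{g\le0\}$. Also $D+\sigma(z)-z=D+\sigma(-z)$ is a guard for $Y=X\cap\{g\ge0\}$. The worker is assigned $Y$.
- *Mark.* Given a guard $D$ for $Y$, compute $\mu_Y=\sigma(1-KD)$. This function takes values in $[0,1]$, equals $1$ exactly on $Y$, and vanishes outside $Y^\eta$. The worker is assigned $Y$.
- *Copy.* Given also $g$ and a constant $M'\ge\max_Y|g|$, compute $\sigma(g+M'-KD)-M'\mu_Y$. This equals $g$ on $Y$ and vanishes outside $Y^\eta$. The worker is assigned $Y$.

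To *peel* a set is to cut parts off it one at a time, always assigning the worker to the part removed. The last remainder also counts as a part. We mark every part, and we finish processing it before cutting off the next.

**The first three levels.** At level 1, peel $Q$ into the outer plates, from the outside in, followed by $F_1,\dots,F_m$. At level 2, peel each $F_i$ into its plates and its core.

At level 3, peel each wall from bottom to top into $O(k)$ *blocks*. A block is either one slice, or the union of the slices in a dyadic interval on which the map of the wall is a single Möbius function. Such a splitting exists because the map has $O(1)$ breakpoints, and each run of slices between them splits into $O(k)$ dyadic intervals.

All cuts at these levels are made by affine functions of the coordinates.

**Slicing a block with shared neurons.** Consider a block of $2^\ell>1$ slices. On its interval write $\psi=u/v$, with $u,v$ affine and $v>0$. Put

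$$
p(x;a)=v(a)\bigl((1-s)a-t\bigr)+s\,u(a).
$$

Then $p(x;a)\ge0$ exactly when $x$ is on or below the plane (1). This is a polynomial of degree at most two in $a$, and its coefficients are affine in $x$. Factor $2^\ell=b_1\cdots b_q$, where each $b_i\le2^{\lceil k/q\rceil}$ is a power of two.

We use a recursion with $q$ stages. The input at stage $i$ consists of:

- A guard for a union $X$ of pairwise disjoint convex *bodies*. Each body consists of $b_i\cdots b_q$ consecutive slices.
- Three registers holding the coefficients of a polynomial $P(x;\alpha)$ in $\alpha$. On a body with parameter interval $[a_0,a_0+w]$, we have $P(x;\alpha)=p(x;a_0+w\alpha)$.

At stage 1 there is one body, the block itself.

Let $b=b_i$. Peel $X$ with the functions $P(\cdot\,;j/b)$ for $j=1,\dots,b-1$. This gives parts $Y_1,\dots,Y_b$, where $Y_j$ consists of the $j$-th sub-body of every body. If $i=q$, each $Y_j$ is a union of pairwise disjoint slices, and we stop.

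Otherwise, consider separately the even and the odd indices $j$, omitting a class if it is empty. Within one class all sub-bodies are pairwise disjoint, and so are their $\eta$-neighborhoods. Summing over that class,

$$
D_0+1-\sum_j\mu_{Y_j}
$$

is a guard for $\bigcup_jY_j$. For each such $j$, copy the three coefficients of $P(\cdot\,;(j-1+\alpha)/b)$ on $Y_j$, and add these copies over the class. The result is a valid input for stage $i+1$. The sums for both classes are accumulated during the peeling, and then we recurse on the two classes in turn.

**Counting.** The program has $q+3$ levels, and each keeps $O(1)$ registers. There are $O(k^2)$ blocks, and each uses $O(2^q2^{\lceil k/q\rceil})$ workers.

The parts at one level are unions of pieces and have disjoint interiors. Each part receives at most five workers: one cut, one mark and three copies. This proves property 2. Every piece lies in a marked part that is either that piece alone or a union of pairwise disjoint slices. This proves property 3 for the constructed parameters.

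**From the program to a network.** Use one hidden layer per worker. Besides the worker, the layer has a carrier with pre-activation $1+D_0$. For each register $g$, it also has a carrier with pre-activation $g+(M+1)(1+D_0)$.

All carrier pre-activations are at least $1+D_0$. The registers are therefore affine combinations of the outputs of the layer. This gives an ordinary network of width $O(q)$ and the stated size.

**Stability.** By induction over the layers, changing the parameters by at most $\rho\le1$ changes each pre-activation by at most $C'\rho(1+\|x\|)$, where $C'$ depends on the network but not on $x$. Carrier pre-activations are bounded below by a positive multiple of $1+\|x\|$. Workers satisfy (2), and markers have pre-activation $1$ on their compact sets. So all three properties persist for small $\rho$. ∎

### A.4 Proof of Lemma 4: Transfer of Expansion

Let $S$ be a set of nodes of $G$ with $e$ boundary edges, and let $T=\{v:\mathcal N(v)\cap S\ne\emptyset\}$.

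If an edge $vw$ of $H$ leaves $T$, then the connected set $\mathcal N(v)\cup\mathcal N(w)$ contains an edge of $\partial S$. A given edge of $\partial S$ arises from at most $b\Delta$ such pairs. So $T$ or its complement has at most $b\Delta e/h(H)$ nodes.

In the first case, $|S|\le b|T|\le b^2\Delta e/h(H)$.

In the second case, note that at most $be$ sets $\mathcal N(v)$ meet both $S$ and its complement, since each contains a boundary edge. The complement of $S$ is covered by these sets and those with $v\notin T$. Its size is therefore at most $b\,(be+b\Delta e/h(H))$. ∎

### A.5 Proof of Theorem 1: Expander RTGs Exist

Fix $q>1/\varepsilon$. Translate the dissection into the open positive orthant. Take $\eta$ small enough for Lemma 3, and so that $Q^\eta$ lies in that orthant and $C^\eta\subset Q$ for every piece $C$ disjoint from $\partial Q$.

In front of the network of Lemma 3, place a layer $x\mapsto\sigma(\pi(x))$, where $\pi:\mathbb R^d\to\mathbb R^3$ is an affine surjection. Surjectivity is an open condition, so we obtain an open set of parameters. Fix any point in it.

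Cover $\mathbb R^d$ by the connected open sets

$$
U_C=\pi^{-1}(C^\eta)\quad\text{for each piece }C,\qquad U_\infty=\pi^{-1}(\mathbb R^3\setminus Q).
$$

Their intersection graph $H$ is the contact graph with one extra node of degree six. By Lemmas 2 and 4, the graphs $H$ form an expander family. Let $\mathcal N(v)$ be the set of regions that meet $U_v$. We check the hypotheses of Lemma 4.

*The sets are small.* A worker is inactive unless $\sigma(\pi(x))\in Y^\eta$. Since $Y^\eta$ lies in the open orthant, this forces $\pi(x)\in Y^\eta$. So a worker can be active on $U_v$ only if its set contains $v$ or a neighbor of $v$ in $H$. There are $O(q)$ such workers. Carriers are always active, and the first two layers have nine neurons. Hence $|\mathcal N(v)|\le2^{O(q)}$.

*Each region lies in few sets.* Suppose a marker is active on a region. The region then lies in a disjoint union of open sets $U_C$, so by convexity it lies in one of them. If no marker is active, the region lies in $U_\infty$. In either case it lies in some $U_v$, and it meets $U_w$ only when $w$ equals $v$ or is adjacent to $v$.

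*The sets are connected.* Removing finitely many polyhedra of dimension at most $d-2$ from a connected open set leaves it connected. So the regions meeting such a set form a connected subgraph of $G$. Apply this to $U_v$, and to $U_v\cup U_w$ for each edge $vw$.

Lemma 4 now gives $h(G)=\Omega_q(1)$. Two adjacent regions belong to a common set $\mathcal N(v)$, so the maximum degree is $O_q(1)$. The same bounds give $|V|=\Theta_q(2^k)$. Finally, $N=O_q(k^22^{k/q})\le|V|^\varepsilon$ for large $k$. ∎

### A.6 Proof of Theorem 2: Simple Polytopes with Expander Graphs

Take the networks of Theorem 1 with $d=3$.

**A convex lift.** A standard perturbation argument gives a convex function $f$ whose maximal domains of linearity are the closed regions. Suppose $f_\ell$ has this property for the first $\ell$ layers, starting with $f_0=0$. Let $g$ be the sum of the outputs of layer $\ell+1$.

On each old region, $g$ is convex and bends strictly across every new facet. For small $\tau>0$, the function $f_{\ell+1}=f_\ell+\tau g$ also keeps a strictly convex bend across every part of an old facet. A continuous piecewise affine function that bends convexly across all facets is convex. This completes the induction, and we put $f=f_L$.

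**A 4-polytope.** Choose a simplex $T\subset\mathbb R^3$ so large that $\partial T\subset U_\infty$ and its interior meets every facet shared by two regions. Choose $M>\max_Tf$, and let

$$
P=\{(x,w):x\in T,\ f(x)\le w\le M\}.
$$

This polytope has one lower facet for each region, four vertical facets and one top facet. Two lower facets share a ridge exactly when their regions are adjacent. The top facet meets no lower facet, and the vertical facets meet only lower facets from $\mathcal N(\infty)$. So every facet of $P$ is a 3-polytope with $O(1)$ faces.

**A simple polytope.** The barycentric subdivision of $\partial P$ is obtained by stellar subdivisions. It is therefore isomorphic to the boundary complex of a simplicial convex polytope [17]. The polar of that polytope is a simple 4-polytope. Its graph is the flag graph of $P$, whose nodes are the maximal chains of proper nonempty faces, with two chains adjacent when they differ in one face.

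The flags in one facet form a connected set of bounded size. The sets of two facets that share a ridge are joined by an edge. Apply Lemma 4 with $H$ equal to the RTG, giving each region the flags of its facet. Add the flags of the five other facets to the set of one region whose facet shares a ridge with a vertical facet. It follows that the flag graphs, which are 4-regular, form an expander family.

For $r>4$, take the product with an $(r-4)$-cube. The product is simple, and Lemma 4 applies with $\mathcal N(v)$ equal to the copy of the cube at $v$. ∎

### A.7 Proof of Theorem 3: Expansion Limits the Number of Regions

**Almost all parameters are generic.** Fix the weights and a pattern. On the closure of its region, $z_i$ is an affine function whose constant term is the bias of neuron $i$ plus a function of the biases in earlier layers.

Suppose two neurons $i$ and $j$ change across one facet, with $j$ in the same layer as $i$ or a later one. Both affine functions then vanish on a common hyperplane. If the first is constant, this determines the bias of $i$ from the earlier biases. Otherwise it determines the bias of $j$ from the other biases. Both events have measure zero, and there are finitely many patterns and pairs.

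**The bound.** Let $a^*\in\{0,1\}^N$ be a coordinatewise majority of the patterns of the regions. Let $S_i$ be the set of regions that disagree with $a^*$ at neuron $i$. Then $|S_i|\le|V|/2$. By genericity the edge sets $\partial S_i$ are disjoint, so

$$
h(G)\sum_i|S_i|\le\sum_i|\partial S_i|\le|E|=\tfrac12\,d_{\rm avg}|V|.
$$

The mean Hamming distance to $a^*$ is thus at most $R/2$, where $R=d_{\rm avg}/h(G)$. By Markov's inequality, at least half of the patterns lie within distance $R$ of $a^*$. That Hamming ball has at most $(N+1)^R$ points. ∎

### A.8 Proof of Theorem 4: Expansion Requires Depth

Let $D=\operatorname{diam}G\ge1$, which is finite by the connectivity argument in A.5. Fix the pattern $a^*$ of one region. By genericity, the pattern of every region differs from $a^*$ in at most $D$ neurons.

Choose a $d$-simplex $T$ whose interior meets every region. Call a neuron *varying* if its pre-activation takes both strictly positive and strictly negative values on $T$.

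Start with the complex of faces of $T$. Subdivide it layer by layer along the zero sets of the varying neurons. After $\ell$ layers we have a polytopal complex, and the outputs of layer $\ell$ are affine on each of its faces. Let $\nu_\ell$ be its number of nonempty faces. Then $\nu_0<2^{d+1}$ and $|V|\le\nu_L$.

A varying neuron of layer $\ell+1$ has a pre-activation that is affine on each face of this complex. At some vertex it therefore takes the strict sign that disagrees with $a^*$. Every vertex lies in the closure of a region, whose pattern agrees with all strict signs at that vertex. So each vertex accounts for at most $D$ neurons, and layer $\ell+1$ has at most $D\nu_\ell$ varying neurons.

Any $p$ affine functions on $\mathbb R^d$ realize at most $\sum_{i\le d}2^i\binom pi\le(2p+1)^d$ sign vectors in $\{-,0,+\}^p$. Applying this on each face gives

$$
\nu_{\ell+1}\le\nu_\ell\,(3D\nu_\ell)^d,\qquad\text{so}\qquad 3D\nu_{\ell+1}\le(3D\nu_\ell)^{d+1}.
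$$

Iterating proves the first inequality.

For the second, let $B_j$ be the ball of radius $j$ about any node. While $\operatorname{vol}B_j\le|E|$, we have

$$
\operatorname{vol}B_{j+1}\ge\operatorname{vol}B_j+|\partial B_j|\ge(1+\phi)\operatorname{vol}B_j .
$$

Two balls of volume greater than $|E|$ intersect. Since $\phi\le1$ and $|E|\le|V|^2$, it follows that $D=O(\phi^{-1}\log|V|)$. Hence $\lambda\le2\phi=O(D^{-1}\log|V|)$. Substituting the lower bound on $D$ from the first inequality completes the proof. ∎
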